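# The Critical Number of Knots for Spline Estimation From Noiseless Observations at Random Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

A smooth function on $[0,1]^d$, observed without noise at $n$ uniformly distributed points, is recovered with the optimal supremum norm rate by any tensor product spline which nearly interpolates the data, provided that the spline has $c\,(n/\log n)^{1/d}$ equidistant knots per axis and $c$ is small enough. We ask how large $c$ may be. For splines of degree $M$ the threshold is $(d(M+1))^{1/d}$, a value dictated by the edges of the cube, and it applies to least squares as well. Below the threshold, the factor by which errors at the sample points can be amplified converges to the constant in a Remez-type inequality. At the threshold it is asymptotic to an explicit multiple of $(\log n)^M(\log\log n)^{M(d-2)}$, and above it is infinite. With high probability, the sample determines all splines as soon as the last B-spline receives a point. We also find the thresholds for the best fixed knots and, for $d\ge2$, for the best data-dependent knots.

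**Keywords:** nonparametric regression without noise, spline estimate, norming constant, sharp threshold, hitting time

## 1. INTRODUCTION

### 1.1 Spline Approximation of Scattered Data

Suppose that a function from a finite-dimensional space $\mathcal S$ is fitted to data at points $X_1,\dots,X_n\in[0,1]^d$. Whether a good fit at these points implies a good fit everywhere is decided by the *norming constant*

$$\Lambda_n=\sup\Big\{\|s\|_\infty:\ s\in\mathcal S,\ \max_{1\le i\le n}|s(X_i)|\le1\Big\}\tag{1}$$

(cf. Jetter et al. (1999)). It is finite exactly when the elements of $\mathcal S$ are determined by their values at the points.

For univariate splines, finiteness is characterized by the theorem of Schoenberg and Whitney (1953). In several variables, conditions of this type characterize unique interpolation only up to small perturbations of the points (Sommer and Strauss (1996)), and they give no bound on (1). Such bounds are usually obtained by requiring many well-placed points in every cell of the knot grid.

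### 1.2 The Problem Studied in this Paper

Let $X,X_1,X_2,\dots$ be independent and identically distributed in $[0,1]^d$, and suppose that we observe $m(X_1),\dots,m(X_n)$ for a $(p,C)$-smooth function $m$. Bauer et al. (2017) take for $\mathcal S$ the tensor product splines of degree $M$ with

$$K_n=\left\lceil c\cdot\Big(\frac n{\log n}\Big)^{1/d}\right\rceil\tag{2}$$

equal intervals per axis. Their estimate is an arbitrary element of $\mathcal S$ which reproduces all observations up to a tolerance of order $K_n^{-p}$. They prove that it attains the minimax rate $(\log n/n)^{p/d}$ in the supremum norm if $c$ is sufficiently small.

This leaves open how many knots a random sample can support. For uniform $X$ and $c>1$, the expected number of cells without any observation is $n^{1-c^{-d}+o(1)}$, so no argument which treats the cells one by one can apply. We ask at which $c$ the estimate really breaks down, how it does so, and how much is gained by placing the knots differently.

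### 1.3 Main Results

Let $X$ be uniformly distributed and set $c_*=(d(M+1))^{1/d}$. We show that, in probability,

$$\Lambda_n=\begin{cases}R(c)+o(1),&c<c_*,\\[1mm](A+o(1))\cdot(\log n)^M(\log\log n)^{M(d-2)},&c=c_*,\\[1mm]\infty,&c>c_*.\end{cases}$$

Here $R(c)<\infty$ is the value of a deterministic extremal problem and $A$ is explicit. The largest error of an admissible estimate is of exact order $\Lambda_nK_n^{-p}$. We also obtain the threshold for every continuous positive density, the limit law of $\Lambda_n$ in the critical window, and a hitting time theorem for the event $\Lambda_n<\infty$.

Equidistant knots are in general not the best choice. Among grids with equally many knots on all axes, the critical dimension of the spline space is $n/\log n$ times

$$d(M+1),\qquad(M+1)^d,\qquad\frac d{d-1}(M+1)^d\quad(d\ge2)$$

for equidistant knots, the best nonrandom knots and the best data-dependent knots, respectively.

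### 1.4 Discussion of Related Results

Optimal rates for noiseless random samples are now known for the whole scale of Sobolev spaces (Krieg et al. (2022), Krieg and Sonnleitner (2024); see the survey of Krieg and Ullrich (2026)). These results concern the best possible method and do not say when a given spline space can be used.

For spline least squares with $N$ basis functions, Huang (2003) proved that the empirical projection is bounded in the supremum norm if $N\log n/n\to0$. Chen and Christensen (2015) extended this to dependent data. Matrix concentration inequalities yield sufficient conditions with explicit constants, see Cohen et al. (2013) and, for shift-invariant spaces, Führ and Xian (2019). However, the matrix Chernoff bound of Tropp (2012) for the probability of a singular Gram matrix is never smaller than $Ne^{-n/N}$, so it is void for $c>1$. We are not aware of an earlier determination of the thresholds above, or of the limiting behavior of (1).

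Two of our phenomena have known counterparts. Penrose (2023) showed that the covering radius of a random sample in a polytope is determined by a competition between faces of all dimensions, and our formula (5) has the same structure. Addario-Berry and Eslava (2014) showed that a growing Bernoulli matrix reaches full rank when its last zero row or column disappears. Theorem 3 is an analog for the B-spline design matrix.

Our proofs use the dual functionals of de Boor and Fix (1973) and the decay of inverses of band matrices, an idea due to Demko (1977). The extremal problem defining $R(c)$ is a spline version of the problem of Remez (1936).

### 1.5 Notation

The dimension $d\ge1$ and the degree $M\ge1$ are fixed throughout, and $D=(M+1)^d$. We write $|A|$ for the volume of a set $A$, $\|g\|_\infty$ and $\|g\|_{\infty,A}$ for the supremum of $|g|$ over its domain and over $A$, and $\|g\|_n=\max_{i\le n}|g(X_i)|$. Distances in $\mathbb R^d$ refer to the maximum norm.

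A function is $(p,C)$-smooth if it extends to a function on $\mathbb R^d$ whose partial derivatives of order $\lceil p\rceil-1$ are Hölder continuous with exponent $p-\lceil p\rceil+1$ and constant $C$. A set is *occupied* if it contains one of $X_1,\dots,X_n$, and *vacant* otherwise. "Whp" means with probability tending to one. The symbols $c_1,c_2,\dots$ denote positive constants which do not depend on $n$ or on the knots.

### 1.6 Outline

Section 2 introduces the estimates and relates their errors to (1). Section 3 states the theorems, Section 4 evaluates them for linear and cubic splines, and Section 5 proves them. A volume computation is deferred to the appendix.

## 2. DEFINITION OF THE ESTIMATES

### 2.1 The Main Idea

Any multiple of a B-spline with vacant support can be added to an estimate without changing its fit. We show that this is essentially the only obstruction. A B-spline coefficient can be read off from the polynomial piece on any one cell of the support. Hence a large coefficient forces the spline to be large on almost all of that support, and the sample can miss this only by missing almost the whole support.

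With $K$ intervals per axis, an $\ell$-dimensional face of the cube carries about $K^\ell$ supports which consist of only $(M+1)^\ell$ cells. To occupy all of them one needs about $\ell(M+1)^{-\ell}\log K$ points per cell. This number is largest for $\ell=1$, that is, along the edges.

### 2.2 The Spline Estimates

**Definition 1.** *A* grid *$\Delta$ consists of knots $0=u_{\nu,0}<\dots<u_{\nu,K_\nu}=1$ for $\nu=1,\dots,d$. It has* size *$K$ if $K_1=\dots=K_d=K$. The closed boxes into which it divides $[0,1]^d$ are its* cells. *The space $\mathcal S(\Delta)$ is the tensor product of the spaces of $M-1$ times continuously differentiable piecewise polynomials of degree at most $M$ with these knots.*

Put $u_{\nu,j}=0$ for $j<0$ and $u_{\nu,j}=1$ for $j>K_\nu$. The corresponding tensor product B-splines $B_{\mathbf j}$, $-M\le j_\nu\le K_\nu-1$, form a basis of $\mathcal S(\Delta)$. They are continuous and nonnegative, sum to one, and have the supports

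$$I_{\mathbf j}=\prod_{\nu=1}^d[u_{\nu,j_\nu},u_{\nu,j_\nu+M+1}]$$

(cf. de Boor (2001)). Each support consists of at most $D$ cells, and each cell lies in exactly $D$ supports. We always write $s=\sum_{\mathbf j}z_{\mathbf j}B_{\mathbf j}$, so that

$$|s(x)|\le\max\{|z_{\mathbf j}|:B_{\mathbf j}(x)>0\}.\tag{3}$$

Let $\Lambda_n(\Delta)$ be the constant (1) for $\mathcal S(\Delta)$. Unless a grid is named, we use the equidistant grid of size $K$. This gives the space of Bauer et al. (2017).

**Definition 2.** *A spline $m_n$ is an* admissible estimate *if $\|m_n-m\|_n\le\delta_n$. The supremum of $\|m_n-m\|_\infty$ over all admissible estimates is denoted by $\mathcal E_n$.*

Let $m$ be $(p,C)$-smooth with $p\le M+1$. By Theorem 1 in Kohler (2014), some spline $\bar m$ satisfies $\|\bar m-m\|_\infty\le c_1K^{-p}$. We take $\delta_n=c_2K^{-p}$ with $c_2\ge2c_1$. Then

$$\tfrac12\,\delta_n\Lambda_n\le\mathcal E_n\le2\,\delta_n\Lambda_n.\tag{4}$$

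Indeed, both functions $\bar m\pm\delta_ns/2$ are admissible if $\|s\|_n\le1$, and every admissible $m_n$ satisfies $\|m_n-\bar m\|_n\le3\delta_n/2$.

We also consider the least squares spline $\Pi_ng$, which minimizes $\sum_i(s(X_i)-g(X_i))^2$. Put $\|\Pi_n\|=\sup\{\|\Pi_ng\|_\infty:\|g\|_n\le1\}$, and $\|\Pi_n\|=\infty$ if the minimizer is not unique. Since $\Pi_n$ reproduces splines, we have $\Lambda_n\le\|\Pi_n\|$ and $\|\Pi_nm-m\|_\infty\le(1+\|\Pi_n\|)\,c_1K^{-p}$.

## 3. MAIN RESULTS

The first theorem locates the threshold.

**Theorem 1.** *Let $X$ have a continuous positive density $f$ on $[0,1]^d$, and let $K=K_n$ be given by (2). Define $c_*>0$ by*

$$c_*^d=\min_F\ \frac{d\,(M+1)^{\dim F}}{\dim F}\cdot\min_{x\in F}f(x),\tag{5}$$

*where $F$ runs through the closed faces of $[0,1]^d$ of dimensions $1,\dots,d$.*

*a) If $c<c_*$, there is a constant $L$ such that $\Lambda_n\le\|\Pi_n\|\le L$ whp.*

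*b) If $c>c_*$, then $\Lambda_n=\infty$ whp.*

**Remark 1.** For $c<c_*$, all admissible estimates and the least squares estimate attain the minimax rate. The latter requires no knowledge of $p$ or $C$, and the proof shows that its Gram matrix has a bounded condition number. For $c>c_*$ that matrix is singular and the set of admissible estimates is unbounded. Part b) makes no claim about methods which select a particular solution, for instance by a penalty.

In the remaining results $X$ is uniformly distributed, so that $c_*^d=d(M+1)$. Let $\mathcal S_\ell$ be the space of compactly supported tensor product splines of degree $M$ with simple integer knots on $\mathbb R^\ell\times[0,\infty)^{d-\ell}$, and set

$$R(c)=\max_{0\le\ell\le d}\ \sup\Big\{\|s\|_\infty:\ s\in\mathcal S_\ell,\ \big|\{|s|>1\}\big|\le\frac{\ell\,c^d}d\Big\}.$$

**Theorem 2.** *Let $K=K_n$ be given by (2) with $0<c<c_*$. Then $R(c)<\infty$ and $\Lambda_n\to R(c)$ in probability.*

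To describe the transition itself, we consider arbitrary sequences of pairs $(n,K)$ with $K\to\infty$, and write

$$\lambda=\frac n{K^d},\qquad a=(M+1)\lambda-\log K.$$

Let $\varphi$ be the univariate B-spline with knots $0,1,\dots,M+1$, and let $\kappa=M!\,\|\varphi\|_\infty$. Define

$$H(x)=2\kappa\left(\frac{2x(\log x)^{d-1}}{(d-1)!}\right)^M,\qquad\Psi(y)=\exp\left(-d\,2^{d-1}e^{-y}-\mathbf 1_{\{M=1\}}\binom d2 2^{d-2}e^{-2y}\right).$$

For given $K$, let $T$ be the first $n$ with $\Lambda_n<\infty$. Let $T_0$ be the first $n$ with $\|B_{\mathbf j}\|_n>0$ for all $\mathbf j$.

**Theorem 3.** *Let $K\to\infty$.*

*a) We have $T=T_0$ whp, and for all $y\in\mathbb R$*

$$\mathbf P\left\{\frac{(M+1)\,T}{K^d}-\log K\le y\right\}\to\Psi(y).$$

*b) If $a\to a_0\in\mathbb R$, then for all $x>0$*

$$\mathbf P\{\Lambda_n\le x\cdot H(\lambda)\}\to\Psi\big(a_0-x^{-1/M}\big).$$

*c) If $a\to\infty$ and $a=o(\log K)$, then $\Lambda_n/H(\lambda/a)\to1$ in probability.*

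**Corollary 1.** *If $K=K_n$ is given by (2) with $c=c_*$, then in probability*

$$\frac{\Lambda_n}{(\log n)^M(\log\log n)^{M(d-2)}}\to2\kappa\left(\frac2{(M+1)\,(d-1)!}\right)^M.$$

*Moreover, $R(c)\sim H\big(d/(c_*^d-c^d)\big)$ as $c\uparrow c_*$.*

Finally we allow the knots to be placed freely.

**Theorem 4.** *Let $K_n$ be given by (2).*

*a) If $c<M+1$, there are a constant $L$ and nonrandom grids $\Delta_n$ of size $K_n$, with knot spacings at most $L/K_n$, such that $\Lambda_n(\Delta_n)\le L$ whp. If $c>M+1$, then $\Lambda_n(\Delta_n)=\infty$ whp for every sequence of nonrandom grids of size $K_n$.*

*b) Let $d\ge2$ and $c_{**}=(M+1)\,(d/(d-1))^{1/d}$. If $c<c_{**}$, there is a constant $L$ such that whp some grid $\Delta$ of size $K_n$, with knot spacings at most $L/K_n$, satisfies $\Lambda_n(\Delta)\le L$. If $c>c_{**}$, then whp $\Lambda_n(\Delta)=\infty$ for all grids of size $K_n$ simultaneously.*

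**Remark 2.** Both constructions are explicit. In a) one deletes the $M$ outermost interior knots at each end of an equidistant grid, much as in the not-a-knot end condition (de Boor (2001)). In b) only the knots on one axis depend on the data. The bound on the spacings keeps the approximation error of order $K_n^{-p}$ (cf. Schumaker (2007), Chapter 12), so the admissible estimates again attain the minimax rate when $c_2$ is large enough.

## 4. APPLICATION TO LINEAR AND CUBIC SPLINES

Table 1 lists the critical values of $c^d$ given by Theorems 1 and 4. They are the critical numbers of parameters in units of $n/\log n$. Vacant cells appear as soon as $c^d$ exceeds 1.

**Table 1:** Critical values of $c^d$ for the uniform distribution

| $M$ | $d$ | equidistant knots | best fixed knots | best data-dependent knots |
|---|---|---|---|---|
| 1 | 2 | 4 | 4 | 8 |
| 1 | 3 | 6 | 8 | 12 |
| 3 | 2 | 8 | 16 | 32 |
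| 3 | 3 | 12 | 64 | 96 |
| 3 | 5 | 20 | 1024 | 1280 |

For bicubic splines we have $\kappa=4$ and $c_*=\sqrt8$. At this value Corollary 1 reads $\Lambda_n/(\log n)^3\to1$.

For $d=M=1$ the extremal problem can be solved by hand. Suppose that $s\in\mathcal S_1$ takes the value $h=\|s\|_\infty>1$ at a knot, and consider an adjacent interval. If $s\ge-1$ at its other end, then $s>1$ on a part of length at least $(h-1)/(h+1)$. Otherwise $|s|\le1$ on a part of length less than $2/(h+1)$. Hence $|\{|s|>1\}|\ge2(h-1)/(h+1)$, with equality for the spline with successive knot values $0,-1,h,-1,0$. Therefore

$$R(c)=\frac{2+c}{2-c}\qquad(0<c<2).$$

This agrees with Corollary 1, since here $H(x)=4x$.

## 5. PROOFS

### 5.1 Proof of Theorem 1

We begin with two lemmata, which are used in all four proofs.

**Lemma 1.** *For disjoint Borel sets $A_1,\dots,A_k$,*

$$\mathbf P\{A_1,\dots,A_k\text{ are all occupied}\}\le\exp\Big(-\sum_{l=1}^k(1-\mathbf P_X(A_l))^n\Big).$$

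*Proof.* Multinomial counts are negatively associated (Joag-Dev and Proschan (1983)). Thus the left-hand side is at most $\prod_l\big(1-(1-\mathbf P_X(A_l))^n\big)$. □

**Lemma 2.** *For every $\varepsilon\in(0,1)$ there are constants $L$ and $r$, depending only on $d$, $M$ and $\varepsilon$, with the following property. For every grid and every $\mathbf j$ there is a family $\mathcal G_{\mathbf j}$ of at most $r$ closed subsets of $I_{\mathbf j}$, each of volume at least $(1-\varepsilon)|I_{\mathbf j}|$, such that every spline $s$ satisfies*

$$|z_{\mathbf j}|\le L\cdot\min_{x\in G}|s(x)|\qquad\text{for some }G\in\mathcal G_{\mathbf j}.$$

*Proof.* In the first step we treat the space $\mathcal P$ of polynomials on $[0,1]^d$ of degree at most $M$ in each variable. If $q\in\mathcal P$ and $\|q\|_\infty=1$, then the zeros of $q$ form a null set. So there is $\eta_q>0$ with $|\{|q|\ge2\eta_q\}|\ge1-\varepsilon/2$. On this set, every polynomial within distance $\eta_q$ of $q$ has modulus at least $\eta_q$. The unit sphere of $\mathcal P$ is compact. Hence there are $\eta>0$ and closed sets $E_1,\dots,E_{r_0}$ of volume at least $1-\varepsilon/2$ such that every $q\in\mathcal P$ satisfies $|q|\ge\eta\|q\|_\infty$ on one of them.

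In the second step we show that

$$|z_{\mathbf j}|\le c_3\left(\frac{|I_{\mathbf j}|}{|Q|}\right)^M\|s\|_{\infty,Q}\qquad\text{for every cell }Q\subseteq I_{\mathbf j}.\tag{6}$$

For $d=1$ and $\tau$ in the interior of $Q$, the formula of de Boor and Fix (1973) states that

$$z_j=\sum_{k=0}^M(-1)^{M-k}\psi^{(M-k)}(\tau)\,s^{(k)}(\tau),\qquad\psi(\tau)=\frac1{M!}\prod_{i=1}^M(u_{j+i}-\tau).$$

Here $|\psi^{(M-k)}(\tau)|\le|I_j|^k$, and Markov's inequality for polynomials gives $|s^{(k)}(\tau)|\le(2M^2/|Q|)^k\|s\|_{\infty,Q}$. This proves (6) for $d=1$. Applying it in each variable in turn gives the general case.

In the third step we define $\mathcal G_{\mathbf j}$. Call a cell $Q\subseteq I_{\mathbf j}$ large if $|Q|\ge\varepsilon|I_{\mathbf j}|/(2D)$. The large cells have total volume at least $(1-\varepsilon/2)|I_{\mathbf j}|$. In every large cell $Q$ choose the image of one of the sets $E_l$ under the coordinatewise affine map from $[0,1]^d$ onto $Q$, and form the union of these images. Let $\mathcal G_{\mathbf j}$ consist of all such unions. By the first step and (6), the assertion holds with $r=r_0^D$ and $L=c_3(2D/\varepsilon)^M/\eta$. □

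Once $\varepsilon$ is fixed, we call $\mathbf j$ *good* if all sets in $\mathcal G_{\mathbf j}$ are occupied, and *bad* otherwise. Then

$$|z_{\mathbf j}|\le L\|s\|_n\qquad\text{for all good }\mathbf j\text{ and all splines }s.\tag{7}$$

For the equidistant grid, call $j_\nu$ *inner* if $1\le j_\nu\le K-M-2$. This means that the $\nu$-th side of $I_{\mathbf j}$ contains neither 0 nor 1. The *type* $\ell(\mathbf j)$ is the number of inner coordinates, and $w(\mathbf j)$ is the number of cells in $I_{\mathbf j}$. There are $O(K^\ell)$ indices of type $\ell$. For each of them $w(\mathbf j)\ge(M+1)^\ell$, and $I_{\mathbf j}$ meets an $\ell$-dimensional face of the cube.

**Proof of Theorem 1.** Put $\mu_{\mathbf j}=\mathbf P_X(I_{\mathbf j})$. By (2) we have $\lambda\sim d\,c^{-d}\log K$.

a) By (5) and the uniform continuity of $f$, all indices of type $\ell\ge1$ satisfy

$$n\mu_{\mathbf j}\ge(1-o(1))\,(c_*/c)^d\,\ell\log K.$$

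The boundedly many indices of type 0 satisfy $n\mu_{\mathbf j}\to\infty$. So for some $\varepsilon\in(0,1)$,

$$\sum_{\mathbf j}e^{-(1-\varepsilon)n\mu_{\mathbf j}}\to0.\tag{8}$$

Apply Lemma 2 with $\varepsilon\min f/(2\max f)$ in place of $\varepsilon$. Then $\mathbf P_X(G)\ge(1-\varepsilon/2)\mu_{\mathbf j}$ for $G\in\mathcal G_{\mathbf j}$. Let $Y(A)$ be the number of sample points in $A$. Choosing first $t$ large and then $\gamma>0$ small, we get from Chernoff's bound

$$\mathbf P\{Y(G)\le\gamma n\mu_{\mathbf j}\}\le\exp\Big(\big[t\gamma-(1-e^{-t})(1-\varepsilon/2)\big]n\mu_{\mathbf j}\Big)\le e^{-(1-\varepsilon)n\mu_{\mathbf j}}.$$

Similarly $\mathbf P\{Y(I_{\mathbf j})\ge3n\mu_{\mathbf j}\}\le e^{(e-4)n\mu_{\mathbf j}}\le e^{-n\mu_{\mathbf j}}$. By (8), whp none of these events occurs. In particular all indices are good.

On this event, every spline satisfies

$$\frac\gamma{DL^2}\sum_{\mathbf j}n\mu_{\mathbf j}z_{\mathbf j}^2\le\sum_{i=1}^ns(X_i)^2\le3\sum_{\mathbf j}n\mu_{\mathbf j}z_{\mathbf j}^2.$$

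For the first inequality, Lemma 2 gives $\sum_{i:X_i\in I_{\mathbf j}}s(X_i)^2\ge\gamma n\mu_{\mathbf j}z_{\mathbf j}^2/L^2$, and almost surely each $X_i$ lies in exactly $D$ supports. The second follows from $s^2\le\sum_{\mathbf j}z_{\mathbf j}^2B_{\mathbf j}$.

We have $\min f\le n\mu_{\mathbf j}/\lambda\le D\max f$. Hence the matrix

$$\Gamma=\Big(\frac1\lambda\sum_{i=1}^nB_{\mathbf j}(X_i)B_{\mathbf k}(X_i)\Big)_{\mathbf j,\mathbf k}$$

has its eigenvalues in a fixed interval $[c_4,c_5]$. The entries of $(\mathrm{Id}-\Gamma/c_5)^l$ are bounded by $(1-c_4/c_5)^l$, and they vanish if $\mathbf j$ and $\mathbf k$ have distance greater than $lM$. By the Neumann series, the absolute row sums of $\Gamma^{-1}$ are at most

$$\frac1{c_5}\sum_{l=0}^\infty(2lM+1)^d(1-c_4/c_5)^l<\infty.$$

The coefficients of $\Pi_ng$ arise by applying $\Gamma^{-1}$ to the vector with entries $\lambda^{-1}\sum_iB_{\mathbf j}(X_i)g(X_i)$. These entries are bounded by $3D\max f\cdot\|g\|_n$. Now (3) yields a).

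b) Let the minimum in (5) be attained at a face $F$ of dimension $\ell$ and a point $x_0\in F$. Choose $\varepsilon>0$ with $(1+\varepsilon)(c_*/c)^d<1$, and a neighborhood of $x_0$ in the cube on which $f\le(1+\varepsilon)f(x_0)$. Take $j_\nu\in\{-M,K-1\}$ in the directions normal to $F$. In this way we find at least $c_6K^\ell$ disjoint supports in the neighborhood, each with $(M+1)^\ell$ cells. For them

$$n\mu_{\mathbf j}\le(1+\varepsilon+o(1))\,(c_*/c)^d\,\ell\log K,$$

so the sum of their vacancy probabilities tends to infinity. By Lemma 1, whp one of them is vacant. Then $\|B_{\mathbf j}\|_n=0$ and $\Lambda_n=\infty$. □

### 5.2 Proof of Theorem 2

Here and in Section 5.3 we rescale the cube to $\Omega=[0,K]^d$, so that cells are unit cubes. Since $\lambda=O(\log K)$, we have, uniformly over sets $A\subseteq\Omega$ of bounded volume,

$$\mathbf P\{A\text{ is vacant}\}=(1-|A|/K^d)^n=(1+o(1))\,e^{-\lambda|A|}.\tag{9}$$

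With $\rho=c^d/d$, this probability equals $K^{-|A|/\rho+o(1)}$.

A *copy* of $s\in\mathcal S_\ell$ is a spline on $\Omega$ obtained by an integer shift in the first $\ell$ coordinates which moves the support into $\Omega$, followed by a symmetry of $\Omega$. A fixed $s$ has $O(K^\ell)$ copies. For large $K$, at least a constant multiple of $K^\ell$ of them can be chosen with disjoint supports.

*Lower bound.* Let $s\in\mathcal S_\ell$ satisfy $\|s\|_\infty>1$ and $|\{|s|>1\}|\le\ell\rho$, and let $\varepsilon>0$. The set $\{1<|s|<1+\varepsilon\}$ is relatively open and nonempty, so $|\{|s|>1+\varepsilon\}|<\ell\rho$. By (9) and Lemma 1, whp some copy $\tilde s$ satisfies $\|\tilde s\|_n\le1+\varepsilon$. Then $\Lambda_n\ge\|s\|_\infty/(1+\varepsilon)$. Since also $\Lambda_n\ge1$, every number below $R(c)$ is whp a lower bound for $\Lambda_n$. Theorem 1 now implies $R(c)<\infty$.

*Upper bound.* By the proof of Theorem 1, whp (7) holds for all $\mathbf j$. Fix $\varepsilon>0$ and put $J=L(M+1)/\varepsilon$. Let $\|s\|_n\le1$, and let $|s|$ attain its maximum at $x_0$. Define

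$$\chi(x)=\big(1-\operatorname{dist}(x,x_0)/J\big)_+,\qquad\chi_{\mathbf j}=\max_{x\in I_{\mathbf j}}\chi(x).$$

On $I_{\mathbf j}$ we have $|\chi_{\mathbf j}-\chi|\le(M+1)/J$. Hence $\sum_{\mathbf j}\chi_{\mathbf j}z_{\mathbf j}B_{\mathbf j}$ differs from $\chi s$ by at most $\varepsilon$. Round its coefficients towards zero to multiples of $\varepsilon$, and divide by $1+2\varepsilon$. The resulting spline $\hat s$ satisfies

$$\|\hat s\|_n\le1,\qquad\|\hat s\|_\infty\ge\frac{\|s\|_\infty-2\varepsilon}{1+2\varepsilon}.$$

All B-splines occurring in $\hat s$ are supported in the ball of radius $J+M+1$ around $x_0$. For large $K$, this ball meets at most one of any two opposite facets of $\Omega$. Let $\ell$ be the number of directions in which it meets neither. Then $\hat s$ is a copy of a member of a finite set $\mathcal N_\ell\subset\mathcal S_\ell$ which depends only on $d$, $M$, $L$ and $\varepsilon$.

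Consider the finitely many $g\in\mathcal N_\ell$, $0\le\ell\le d$, with $|\{|g|>1\}|>\ell\rho$. By (9) and the union bound, whp every copy $\tilde g$ of each of them satisfies $\|\tilde g\|_n>1$. On this event $|\{|\hat s|>1\}|\le\ell\rho$, and so $\|\hat s\|_\infty\le R(c)$. Thus $\Lambda_n\le(1+2\varepsilon)R(c)+2\varepsilon$ whp. □

### 5.3 Proof of Theorem 3 and Corollary 1

The three lemmata of this subsection assume $a=o(\log K)$. Then

$$K^\ell\,e^{-\lambda(\ell(M+1)+\eta)}\to0\qquad\text{for all }0\le\ell\le d\text{ and every fixed }\eta>0.\tag{10}$$

An index of type $\ell$ satisfies $w(\mathbf j)\ge(M+1)^\ell\ge\ell(M+1)$. We call it *critical* if $w(\mathbf j)=\ell(M+1)$. This happens exactly when all its non-inner coordinates lie in $\{-M,K-1\}$ and either $\ell=1$, or $\ell=2$ and $M=1$. For these $\ell$ there are $(1+o(1))\binom d\ell2^{d-\ell}K^\ell$ critical indices. Up to shifts and symmetries, their B-splines are

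$$\prod_{\nu\le\ell}\varphi(x_\nu)\prod_{\nu>\ell}(1-x_\nu)_+^M.\tag{11}$$

Different critical indices have different supports, and supports are unions of cells. Hence

$$|I_{\mathbf j}\cup I_{\mathbf k}|\ge\ell(\mathbf j)(M+1)+1\qquad\text{for critical }\mathbf j\ne\mathbf k\text{ with }\ell(\mathbf j)\le\ell(\mathbf k).\tag{12}$$

Let $B$ be the function (11) with $\ell=1$. For $0\le t\le1$ put

$$v(t)=\big|\{0<B\le t\|B\|_\infty\}\big|,\qquad U_{\mathbf j}(t)=\{B_{\mathbf j}>t\|B_{\mathbf j}\|_\infty\}.$$

Every critical index satisfies

$$|U_{\mathbf j}(t)|=\ell(\mathbf j)\,\big(M+1-v(t)\big).\tag{13}$$

For type 1 this is the definition of $v$. For $M=1$ it also holds for type 2, because every B-spline then equals $x_1\cdots x_d$ on each cell of its support, up to shifts and reflections. The properties of $v$ which we need are proved in Lemma 6 in the appendix. Finally, let

$$V_n=\max_{\mathbf j\text{ critical}}\frac{\|B_{\mathbf j}\|_\infty}{\|B_{\mathbf j}\|_n}\in[1,\infty].$$

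In this subsection, "good", "bad" and $L$ refer to Lemma 2 with $\varepsilon=1/(4D)$. Thus $|I_{\mathbf j}\setminus G|\le1/4$ for all $G\in\mathcal G_{\mathbf j}$.

**Lemma 3.** *Whp all bad indices are critical, and their supports have mutual distances greater than 2.*

*Proof.* If $\mathbf j$ has type $\ell$ and is not critical, then every $G\in\mathcal G_{\mathbf j}$ has volume at least $\ell(M+1)+3/4$. There are $O(K^\ell)$ such sets.

Next, there are $O(K^\ell)$ pairs of critical indices $\mathbf j\ne\mathbf k$ with $\ell=\ell(\mathbf j)\le\ell(\mathbf k)$ whose supports have distance at most 2. By (12), $|G\cup G'|\ge\ell(M+1)+1/2$ for $G\in\mathcal G_{\mathbf j}$ and $G'\in\mathcal G_{\mathbf k}$.

By (9) and (10), whp all these sets and unions are occupied. □

**Lemma 4.** *For every $\eta>0$ there is a constant $L'$ such that whp*

$$2V_n-1\le\Lambda_n\le(2+\eta)V_n+L'.$$

*Proof.* If $V_n=\infty$, then $\Lambda_n=\infty$. Otherwise the splines $s=2B_{\mathbf j}/\|B_{\mathbf j}\|_n-1$, $\mathbf j$ critical, satisfy $\|s\|_n\le1$ and give the lower bound.

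For the upper bound fix $q\in\mathbb N$, and divide every cell into $q^d$ small cubes of side $1/q$. Choose $t_0>0$ with

$$t_0<(M!\,q^M)^{-d}\qquad\text{and}\qquad2v(t_0)<q^{-d}.$$

Call a critical index *weak* if $U_{\mathbf j}(t_0)$ is vacant. By (13), the union of $U_{\mathbf j}(t_0)$ and a small cube not contained in $I_{\mathbf j}$ has volume at least $\ell(\mathbf j)(M+1)+q^{-d}-2v(t_0)$. So (9) and (10) show that whp the following holds: for every weak $\mathbf j$, every small cube which is within distance 1 of $I_{\mathbf j}$ but not contained in it has an occupied interior. We work on this event and on that of Lemma 3, and assume $V_n<\infty$.

Let $\|s\|_n\le1$, and let $g$ be the sum of the terms $z_{\mathbf k}B_{\mathbf k}$ with good $\mathbf k$. By (7), $\|g\|_\infty\le L$, and $g$ has a Lipschitz constant $c_7$ which depends only on $d$ and $M$. Let $\mathbf j$ be bad, and choose $X_i$ with $B_{\mathbf j}(X_i)=\|B_{\mathbf j}\|_n>0$. Since bad supports are disjoint,

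$$|z_{\mathbf j}|\cdot\|B_{\mathbf j}\|_n=|s(X_i)-g(X_i)|\le1+|g(X_i)|.\tag{14}$$

If $\mathbf j$ is not weak, this gives $|z_{\mathbf j}|\,\|B_{\mathbf j}\|_\infty\le(1+L)/t_0$.

Now let $\mathbf j$ be weak. The function $\varphi$ is symmetric and unimodal, and $\varphi(x)=x^M/M!$ on $[0,1]$. By (11), $B_{\mathbf j}\ge(M!\,q^M)^{-d}>t_0$ at all points of $I_{\mathbf j}$ whose distance from $\Omega\setminus I_{\mathbf j}$ is at least $1/q$. Since $B_{\mathbf j}(X_i)\le t_0$, the point $X_i$ is closer than $1/q$ to $\Omega\setminus I_{\mathbf j}$. Hence there is a sample point $X_{i'}\notin I_{\mathbf j}$ within distance $2/q$ of $X_i$.

By Lemma 3, $X_{i'}$ lies in no bad support, so $|g(X_{i'})|=|s(X_{i'})|\le1$. Thus $|g(X_i)|\le1+2c_7/q$, and (14) yields $|z_{\mathbf j}|\,\|B_{\mathbf j}\|_\infty\le(2+2c_7/q)V_n$.

Using the disjointness of bad supports once more, we obtain

$$\|s\|_\infty\le L+\frac{1+L}{t_0}+\Big(2+\frac{2c_7}q\Big)V_n.$$

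It remains to choose $q\ge2c_7/\eta$. □

**Lemma 5.** *Let $t\in[0,1]$ depend on $(n,K)$ in such a way that $t\to0$ and $a-\lambda v(t)\to y\in\mathbb R$. Then $\mathbf P\{V_n<1/t\}\to\Psi(y)$, where $1/0=\infty$.*

*Proof.* Let $W$ be the number of critical $\mathbf j$ for which $U_{\mathbf j}(t)$ is vacant. Then $\{V_n<1/t\}=\{W=0\}$. By (13),

$$p_{\mathbf j}:=e^{-\lambda|U_{\mathbf j}(t)|}=(1+o(1))\,(e^{-y}/K)^{\ell(\mathbf j)}.$$

So the sum of $p_{\mathbf j}$ over the critical indices tends to $\theta:=-\log\Psi(y)$. By (9), the $k$-th factorial moment of $W$ is asymptotic to

$$\sum\exp\big(-\lambda|U_{\mathbf j_1}(t)\cup\dots\cup U_{\mathbf j_k}(t)|\big),$$

where the sum runs over all $k$-tuples of distinct critical indices.

Each support meets a bounded number of others, and $\max p_{\mathbf j}\to0$. Hence the tuples with pairwise disjoint supports contribute $\theta^k+o(1)$.

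Split any other tuple into connected components, joining two indices if their supports meet. The summand factorizes over the components, and summation over a component with one member gives a bounded factor. A component with several members and smallest type $\ell$ can be chosen in $O(K^\ell)$ ways. By (12) and (13), its union has volume at least $\ell(M+1)+1-4v(t)$. So it gives a factor $o(1)$ by (10).

Thus all factorial moments converge to those of the Poisson distribution with mean $\theta$, and $\mathbf P\{W=0\}\to e^{-\theta}$. □

**Proof of Theorem 3.** a) Fix $y$ and let $n=\lfloor K^d(\log K+y)/(M+1)\rfloor$, so that $a\to y$. By (7), good indices satisfy $\|B_{\mathbf j}\|_n>0$. On the event of Lemma 3, the statements $T_0\le n$ and $V_n<\infty$ are therefore equivalent. Lemma 5 with $t=0$ gives $\mathbf P\{T_0\le n\}\to\Psi(y)$.

Clearly $T\ge T_0$. Suppose that the event of Lemma 3 holds at time $n$ and that $T_0>n$. Let $s$ vanish at $X_1,\dots,X_{T_0}$. By (7), $s$ is a combination of B-splines which are bad at time $n$. These have disjoint supports, and each is positive at one of $X_1,\dots,X_{T_0}$. Hence $s=0$, and $T=T_0$. This shows $\liminf\mathbf P\{T=T_0\}\ge1-\Psi(y)$. Letting $y\to-\infty$ proves a).

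b) and c) Fix $y<\lim a$. By Lemma 6, for large $K$ we can choose $t$ with $\lambda v(t)=a-y$. Then $t\to0$ and

$$\frac2t\sim h_y:=H\Big(\frac\lambda{a-y}\Big)\to\infty.$$

Lemmata 4 and 5 imply, for every $\eta>0$,

$$\limsup\mathbf P\{\Lambda_n\le(1-\eta)h_y\}\le\Psi(y)\le\liminf\mathbf P\{\Lambda_n\le(1+\eta)h_y\}.$$

In case b) we have $h_y\sim(a_0-y)^{-M}H(\lambda)$, and the claim follows from the continuity of $\Psi$. In case c) we have $h_y\sim H(\lambda/a)$ for every $y$. There we let $y\to-\infty$ in the first inequality and $y\to\infty$ in the second. □

**Proof of Corollary 1.** For $c=c_*$, formula (2) gives

$$\lambda=\frac{\log n}{d(M+1)}+o(1),\qquad a=\frac{\log\log n}d+O(1).$$

The first assertion follows from Theorem 3 c).

For fixed $c<c_*$ we have $a\to\infty$ and $\lambda/a\to d/(c_*^d-c^d)$. Let $c^{(k)}\uparrow c_*$. By Theorem 2 we can choose $n=n_k$ so large that, with $c=c^{(k)}$ in (2), we have $\min(K,a)\ge k$ and

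$$\Big|\frac\lambda a-\frac d{c_*^d-c^d}\Big|\le1,\qquad\mathbf P\Big\{\Big|\frac{\Lambda_n}{R(c)}-1\Big|>\frac1k\Big\}\le\frac1k.$$

Along this sequence $a/\lambda\to0$, so Theorem 3 c) applies. Comparing the two approximations of $\Lambda_n$ proves the second assertion. □

### 5.4 Proof of Theorem 4

We return to the unit cube and write $K=K_n$.

*Construction of fixed knots.* On each axis take $K+2M$ equal intervals, and delete the first $M$ and the last $M$ interior knots. The resulting grid has size $K$. Every side of every support has length at least $(M+1)/(K+2M)$, so

$$n|I_{\mathbf j}|\ge(1-o(1))\,\frac{dD}{c^d}\log K.$$

By (3) and (7),

$$\mathbf P\{\Lambda_n(\Delta_n)>L\}\le r\sum_{\mathbf j}e^{-(1-\varepsilon)n|I_{\mathbf j}|}.$$

The sum has $(K+M)^d$ terms. It tends to zero if $c^d<D$ and $\varepsilon$ is small.

*Construction of data-dependent knots.* Let $c<c_{**}$, and choose $\vartheta\in(1,2)$ with $\vartheta c^d<dD/(d-1)$. Let $\Delta'$ be the grid just constructed, but with $K'=\lceil\vartheta K\rceil$ in place of $K$ on the first axis. For small $\varepsilon$ in Lemma 2, some $\alpha>0$ and large $n$, all sets $G\in\mathcal G_{\mathbf j}$ satisfy

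$$n|G|\ge(d-1+\alpha)\log K.\tag{15}$$

Call the slab $[u_{1,i},u_{1,i+1}]\times[0,1]^{d-1}$ good if all indices with $i-M\le j_1\le i$ are good, and bad otherwise. By (3) and (7), every $s\in\mathcal S(\Delta')$ satisfies $|s|\le L\|s\|_n$ on each good slab.

A slab is bad only if one of $O(K^{d-1})$ sets $G$ is vacant. By (15) this has probability $O(K^{-\alpha})$. By Markov's inequality, whp at least $K$ of the $K'$ slabs are good.

Slabs whose numbers differ by at least $2M+2$ involve disjoint supports. Disjoint sets $G_1,\dots,G_b$ are all vacant with probability at most $\exp(-n\sum_l|G_l|)$. So $b$ such slabs are all bad with probability $O(K^{-b\alpha})$. If we fix $b>1/\alpha$, then whp there is no run of $b(2M+2)$ consecutive bad slabs.

Now merge each maximal run of bad slabs with an adjacent good slab. This leaves between $K$ and $2K$ intervals on the first axis. Merge disjoint pairs of neighbors until exactly $K$ remain, and call the resulting grid $\Delta$. Each of its intervals on the first axis has length $O(1/K)$ and contains the interval of a good slab, whose length is at least $1/(K'+2M)$.

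Let $s\in\mathcal S(\Delta)\subseteq\mathcal S(\Delta')$. For fixed $x_2,\dots,x_d$, it is a polynomial of degree at most $M$ on each of these intervals. It is bounded by $L\|s\|_n$ on a subinterval whose relative length is bounded below. Hence $\|s\|_\infty\le c_8\|s\|_n$.

*Impossibility for fixed knots.* Let $\Delta$ be any grid of size $K$, and put $k=\lceil K/(M+1)\rceil$. The supports with $\mathbf j\in\{0,M+1,\dots,(k-1)(M+1)\}^d$ partition the cube into $k^d$ boxes, with $k-1$ cuts on each axis. Almost surely no sample point lies on the boundary of the cube. Since B-splines are continuous, $\Lambda_n(\Delta)<\infty$ then requires the interior of each box to be occupied.

For a fixed partition, Lemma 1 and Jensen's inequality bound the probability of this by

$$\exp\big(-k^d(1-k^{-d})^n\big)=\exp\big(-K^{\,d-dD/c^d+o(1)}\big).\tag{16}$$

This tends to zero for $c>M+1$, which completes a).

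*Impossibility for data-dependent knots.* With probability $1-O(1/n)$, the coordinates of the sample points on each axis are more than $n^{-3}$ apart. Suppose that this holds and that some partition as above has all open boxes occupied. Replace each cut $u$ by a multiple of $n^{-3}$ lying strictly between the largest sample coordinate below $u$ and the smallest one which is at least $u$. All open boxes remain occupied.

There are at most $n^{3dk}=\exp(K^{1+o(1)})$ partitions with such cuts. For $c>c_{**}$ we have $d-dD/c^d>1$. So (16) and the union bound complete b). □

## APPENDIX: The Volume on Which a Critical B-Spline is Small

**Lemma 6.** *The function $v$ of Section 5.3 is continuous and nondecreasing, with $v(0)=0$ and $v(t)>0$ for $t>0$. Moreover, $H(1/v(t))\sim2/t$ as $t\downarrow0$.*

*Proof.* On each cell of its support, $B$ is a nonconstant polynomial. Its positive level sets are therefore null sets, which gives continuity. Monotonicity and $v(0)=0$ are clear.

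For $0<\xi<1$, the probability that a product of $k$ independent uniform variables on $[0,1]$ is at most $\xi$ equals

$$\pi_k(\xi)=\xi\sum_{i=0}^{k-1}\frac{(\log(1/\xi))^i}{i!}.$$

This holds because the negative logarithm of the product has a gamma distribution, and for $k=0$ we have $\pi_0=0$.

For small $t>0$ put $\xi=(\kappa t)^{1/M}$. On the two end cells of its support, $B$ equals $(x_1\cdots x_d)^M/M!$ up to shifts and reflections. Each of them contributes exactly $\pi_d(\xi)$ to $v(t)$. On the other $M-1$ cells we have $\varphi\ge1/M!$, so each contributes at most $\pi_{d-1}(\xi)$. Consequently

$$v(t)\sim\frac{2\xi\,(\log(1/\xi))^{d-1}}{(d-1)!}\qquad(t\downarrow0).$$

In particular $v(t)>0$ and $\log(1/v(t))\sim\log(1/\xi)$. Inserting this into the definition of $H$ gives $H(1/v(t))\sim2\kappa\,\xi^{-M}=2/t$. □
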